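\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,bm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\ze}{\bm{\zeta}}
\newcommand{\de}{\bm{\delta}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\xt}{\tilde{\mathbf{x}}}
\newcommand{\xh}{\hat{\mathbf{x}}}

\begin{document}
\title{A Short Proof of Matrix-Scaled Consensus over Undirected Networks under a Compatibility Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Trinh, Vu, Le-Phan, and Nguyen on observer-based matrix-scaled consensus of identical linear agents over a connected undirected graph. As printed, the theorem is false, and we give a two-agent counterexample. First, we prove its full conclusion from its original stability hypotheses and one compatibility condition between the system matrix and the scaling matrices. The proof consists of four matrix identities and one triangular system. With the other data fixed, the condition is also necessary for all but finitely many admissible coupling gains. Second, one differential inequality gives an explicit admissible gain and proves the single-integrator theorem, with an explicit rate and no added hypothesis. Third, we show that the theorem for heterogeneous agents also fails as printed, and we prove it under the compatibility condition and a model-matching condition. An appendix characterizes all cases in which, under the original hypotheses, either observer-based algorithm achieves consensus.
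\end{abstract}

\begin{IEEEkeywords}
multi-agent systems, matrix-scaled consensus, synchronization, internal model principle
\end{IEEEkeywords}

\section{Introduction}

A consensus algorithm lets a group of agents agree on a value while each of them communicates only with its neighbors \cite{OFM}. In formation control and in models of opinion dynamics, the desired outcome is often a prescribed relation between the states rather than their equality.

Roy \cite{Roy} studied agreement up to scalar factors. Trinh, Vu, Tran, and Ahn \cite{T22} replaced these factors by definite, possibly nonsymmetric, matrices and called the resulting objective matrix-scaled consensus (MSC). They gave two convergence proofs for single integrators. One uses a determinant identity and the Jordan form, and the other uses Barbalat's lemma and gives no rate. Shang \cite{Shang} considered MSC in the presence of Byzantine agents.

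Trinh, Vu, Le-Phan, and Nguyen \cite{T23} extended MSC to general linear agents.\footnote{All statements and theorem numbers attributed to \cite{T23} refer to its arXiv text. Its nonlinear, finite-time, and adaptive single-integrator algorithms and its gain-tuning law are separate results and are not considered here.} We regard \cite[Thm.~5.4]{T23}, on identical agents with output feedback, as its main theorem. The argument for it passes through the spectrum of the matrix-scaled Laplacian, a block-diagonalizing basis, an auxiliary theorem for fully actuated agents, and input-to-state stability. One step is incorrect. The basis that makes the Laplacian block diagonal makes the closed-loop matrix only block triangular, and the off-diagonal block is dropped. In fact the theorem is false as printed, so no proof of that exact statement exists.

In this paper, we first give a short proof of the corrected statement (Theorem~\ref{thm:main}). It needs no spectral information on the Laplacian and no choice of basis. The one added hypothesis is equivalent to the limits asserted in the original proof. For all but finitely many admissible gains, it is also equivalent to consensus itself. Second, we prove an energy estimate that shows admissible gains exist and yields the single-integrator theorem \cite[Thm.~4.1]{T23} at full strength. Third, we apply the same argument to the heterogeneous algorithm of \cite[Thm.~5.5]{T23}, for which we assume in addition a matching condition on the agents' models. Finally, we give an exact consensus criterion for both algorithms under their original hypotheses, so that no true instance of either theorem is left out.

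Several ingredients come from earlier work. The signed sum of the states and the matrix $\m{P}$ below are from \cite{T22}. Our Lyapunov function is the discrete $H^{-1}$ norm, a standard device, and is dual to the Laplacian quadratic form used there. For identity scalings, the observer-based structure and its cascade variables are due to Scardovi and Sepulchre \cite{SS}, and \cite{T23} uses the same variables. The sliding-mode step is from \cite{T23}. The compatibility condition is a form of the internal model principle for synchronization \cite{WSA}, and the Appendix follows the usual steady-state argument of regulator theory \cite{Francis}. No result of these papers is assumed in our proofs.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:lap} contains the identities and the energy estimate. Sections~\ref{sec:int} and~\ref{sec:lin} treat single integrators and linear agents. The counterexamples are in Section~\ref{sec:ex}, followed by conclusions in Section~\ref{sec:con}.

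\section{Preliminaries}
\label{sec:pre}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\mathrm{col}(\cdot)$ for vertical stacking. For a real square matrix, $\mu(\m{A})=\lambda_{\max}(\frac12(\m{A}+\m{A}^\top))$. Definiteness refers to the sign of the quadratic form and does not include symmetry. All limits are taken as $t\to+\infty$.

An \emph{exponential polynomial} is a finite sum $\m{f}(t)=\sum_{k,\lambda}t^ke^{\lambda t}\m{a}_{k,\lambda}$. Its \emph{modes} are the numbers $\lambda$ that occur with a nonzero coefficient. We use two textbook facts about linear differential equations.
\begin{enumerate}
\item[(F1)] An exponential polynomial $\m{f}$ tends to zero if and only if all its modes have negative real part. In that case $\m{f}$ and $\dot{\m{f}}$ decay exponentially.
\item[(F2)] If $\dot{\m{q}}=\m{F}\m{q}+\m{f}$, with $\m{F}$ constant and $\m{f}$ an exponential polynomial, then $\m{q}$ is an exponential polynomial. Each of its modes is an eigenvalue of $\m{F}$ or a mode of $\m{f}$.
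\end{enumerate}

\begin{lemma}\label{lem:ode}
If $\m{F}$ in (F2) is Hurwitz, then $\m{q}\to\m{0}$ if and only if $\m{f}\to\m{0}$, and the convergence is then exponential.
\end{lemma}
\begin{IEEEproof}
If $\m{f}\to\m{0}$, combine (F1) and (F2). If $\m{q}\to\m{0}$, then $\m{f}=\dot{\m{q}}-\m{F}\m{q}\to\m{0}$ by (F1).
\end{IEEEproof}

\subsection{Graph theory}
Throughout, the graph is connected and undirected, with $n\ge2$ vertices and edge weights $w_{ij}=w_{ji}>0$. Its Laplacian $\m{L}$ is symmetric, has kernel $\mathrm{im}(\m{1}_n)$, and has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We denote its pseudoinverse by $\m{L}^+$ and put $\bar{\m{L}}=\m{L}\otimes\m{I}_d$.

\subsection{The multi-agent system and the objective}
Agent $i$ obeys
\begin{equation}\label{eq:agent}
\dot{\m{x}}_i=\m{A}_i\m{x}_i+\m{B}_i\m{u}_i,\qquad \m{y}_i=\m{C}_i\m{x}_i,\qquad \m{x}_i\in\R^d.
\end{equation}
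It carries a scaling matrix $\m{S}_i\in\R^{d\times d}$ that is positive definite ($s_i=1$) or negative definite ($s_i=-1$). Put
\[
|\m{S}_i|=s_i\m{S}_i,\qquad \m{S}=\mathrm{blkdiag}(\m{S}_i),\qquad \Sg=\mathrm{diag}(s_i)\otimes\m{I}_d,\qquad |\m{S}|=\m{S}\Sg,
\]
and let $p>0$ be the smallest eigenvalue of $\frac12(|\m{S}|+|\m{S}|^\top)$. The objective is that $\m{x}=\mathrm{col}(\m{x}_i)$ approach the MSC space
\[
\mc{C}_S=\{\m{x}\in\R^{dn}:\ \m{S}_1\m{x}_1=\dots=\m{S}_n\m{x}_n\}.
\]
We write $\m{x}\to\mc{C}_S$ when $\m{S}_i\m{x}_i-\m{S}_j\m{x}_j\to\m{0}$ for all $i,j$.

\section{The consensus space and the matrix-scaled Laplacian}
\label{sec:lap}

The matrix-scaled Laplacian is $\Om=\Sg\bar{\m{L}}\m{S}$, so that $(\Om\m{x})_i=s_i\sum_jw_{ij}(\m{S}_i\m{x}_i-\m{S}_j\m{x}_j)$, with the sum over the neighbors of $i$. Given $\m{A}\in\R^{d\times d}$ and a gain $c>0$, put
\[
\m{M}=\m{I}_n\otimes\m{A}-c\Om.
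\]

\subsection{Projection onto the consensus space}
Inverses and sums of positive definite matrices are positive definite. We may therefore define
\[
\m{P}=\Big(\sum_{i=1}^n s_i\m{S}_i^{-1}\Big)^{-1},\qquad \m{T}_i=\m{S}_i^{-1}\m{P},\qquad \m{T}=\mathrm{col}(\m{T}_i),\qquad \m{Z}=[s_1\m{I}_d,\dots,s_n\m{I}_d].
\]
Since $\m{Z}\Sg=\m{1}_n^\top\otimes\m{I}_d$ and $\m{S}\m{T}=\m{1}_n\otimes\m{P}$, we have, for every $\m{F}\in\R^{d\times d}$,
\begin{equation}\label{eq:id}
\m{Z}\m{T}=\m{I}_d,\qquad \m{Z}\Om=\m{0},\qquad \Om\m{T}=\m{0},\qquad \m{Z}(\m{I}_n\otimes\m{F})=\m{F}\m{Z}.
\end{equation}
Thus $\m{T}\m{Z}$ is the projection onto $\mc{C}_S=\mathrm{im}(\m{T})$ along $\mc{K}:=\ker(\m{Z})$. In particular, $\m{x}\to\mc{C}_S$ if and only if $\m{x}-\m{T}\m{Z}\m{x}\to\m{0}$.

\begin{lemma}\label{lem:split}
Let $\De=\mathrm{col}(\m{A}\m{T}_i-\m{T}_i\m{A})$. The space $\mc{K}$ is $\m{M}$-invariant and contains $\mathrm{im}(\De)$. If $\dot{\ze}=\m{M}\ze$, then $\m{r}=\m{Z}\ze$ and $\de=\ze-\m{T}\m{r}\in\mc{K}$ satisfy
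\begin{equation}\label{eq:split}
\dot{\m{r}}=\m{A}\m{r},\qquad \dot{\de}=\m{M}\de+\De\m{r}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:id}, $\m{Z}\m{M}=\m{A}\m{Z}$ and $\m{M}\m{T}-\m{T}\m{A}=\De$. These give the invariance, the equality $\m{Z}\De=\m{0}$, and \eqref{eq:split}.
\end{IEEEproof}

Equation \eqref{eq:split} leads to a stability condition and a compatibility condition:
\begin{enumerate}
\item[(H)] The restriction of $\m{M}$ to $\mc{K}$ is Hurwitz. We then call $c$ \emph{admissible}.
\item[(C)] $(\m{A}\m{T}_i-\m{T}_i\m{A})e^{\m{A}t}\to\m{0}$ for $i=1,\dots,n$.
\end{enumerate}
Condition (H) is exactly the gain hypothesis of \cite[Thms.~5.4 and 5.5]{T23}, because the matrix called $\bm{\Theta}_c$ there represents $\m{M}|_{\mc{K}}$ in a basis of $\mc{K}$. The term $\De\m{r}$ is the one omitted in \cite{T23}, and (C) says that it decays.

\begin{remark}\label{rem:C}
Condition (C) holds if $\m{A}$ is Hurwitz. It also holds if all the matrices $\m{S}_i\m{A}\m{S}_i^{-1}$ equal a common $\m{A}_0$. Indeed, summing $s_i\m{A}\m{S}_i^{-1}=s_i\m{S}_i^{-1}\m{A}_0$ over $i$ gives $\m{P}\m{A}=\m{A}_0\m{P}$, and so $\m{A}\m{T}_i=\m{T}_i\m{A}$. This covers the harmonic oscillators with rotation scalings on which \cite{T23} simulates its main theorem. Conversely, if $\m{A}$ has no eigenvalue with negative real part, then (C) and (F1) force $\De=\m{0}$, that is, $\m{S}_i\m{A}\m{S}_i^{-1}=\m{P}\m{A}\m{P}^{-1}$ for all $i$.
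\end{remark}

\subsection{An energy estimate}

\begin{lemma}\label{lem:energy}
For every $\m{A}$, every $c>0$, every $\m{v}\in\mc{K}$, and all $t\ge0$,
\[
\|e^{\m{M}t}\m{v}\|\le\sqrt{\lambda_n/\lambda_2}\;e^{(\mu(\m{A})-cp\lambda_2)t}\,\|\m{v}\|.
\]
In particular, (H) holds whenever $cp\lambda_2>\mu(\m{A})$.
\end{lemma}
\begin{IEEEproof}
The vector $\bm{\xi}=\Sg e^{\m{M}t}\m{v}$ satisfies $\dot{\bm{\xi}}=(\m{I}_n\otimes\m{A})\bm{\xi}-c\bar{\m{L}}|\m{S}|\bm{\xi}$ and $\sum_i\bm{\xi}_i=\m{0}$. Put $V=\bm{\xi}^\top(\m{L}^+\otimes\m{I}_d)\bm{\xi}$. As $\bm{\xi}$ is orthogonal to $\ker(\bar{\m{L}})$, we have $\bm{\xi}^\top(\m{L}^+\m{L}\otimes\m{I}_d)=\bm{\xi}^\top$ and $\lambda_2V\le\|\bm{\xi}\|^2\le\lambda_nV$. Hence
\[
\tfrac12\dot V=\bm{\xi}^\top(\m{L}^+\otimes\m{A})\bm{\xi}-c\,\bm{\xi}^\top|\m{S}|\bm{\xi}\le(\mu(\m{A})-cp\lambda_2)V,
\]
where we used that $\m{L}^+\otimes\big(\mu(\m{A})\m{I}_d-\frac12(\m{A}+\m{A}^\top)\big)$ is positive semidefinite. Integrate, and note that $\Sg$ preserves norms.
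\end{IEEEproof}

\section{Matrix-scaled consensus of single-integrator agents}
\label{sec:int}

The following is \cite[Thm.~4.1]{T23}, originally from \cite{T22}, with explicit constants added.

\begin{theorem}\label{thm:int}
Let $\dot{\m{x}}=-\Om\m{x}$, and put $\m{x}_0=\m{P}\sum_is_i\m{x}_i(0)$ and $\m{x}^*=\m{S}^{-1}(\m{1}_n\otimes\m{x}_0)\in\mc{C}_S$. Then $\m{P}\sum_is_i\m{x}_i(t)=\m{x}_0$ for all $t\ge0$, and
\[
\|\m{x}(t)-\m{x}^*\|\le\sqrt{\lambda_n/\lambda_2}\;e^{-p\lambda_2t}\,\|\m{x}(0)-\m{x}^*\|.
\]
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:id}, $\m{Z}\m{x}$ is constant, $\m{x}^*=\m{T}\m{Z}\m{x}(0)$ is an equilibrium, and $\m{x}(0)-\m{x}^*\in\mc{K}$. Apply Lemma~\ref{lem:energy} with $\m{A}=\m{0}$ and $c=1$.
\end{IEEEproof}

\begin{remark}
The eigenvalue count in \cite[Lem.~3.2]{T23} is now a consequence. The matrix $\Om$ vanishes on the $d$-dimensional space $\mc{C}_S$, and its $dn-d$ eigenvalues on $\mc{K}$ have real part at least $p\lambda_2$. The bound is attained when $\m{S}=p\m{I}_{dn}$.
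\end{remark}

\section{Matrix-scaled consensus of linear time-invariant agents}
\label{sec:lin}

\subsection{Simplified linear agents}
If $\m{A}_i=\m{A}$, $\m{B}_i=\m{I}_d$, and $\m{u}_i=-c(\Om\m{x})_i$, the closed loop is $\dot{\m{x}}=\m{M}\m{x}$. The next result replaces \cite[Thm.~5.1]{T23}.

\begin{theorem}\label{thm:simple}
Every solution of $\dot{\m{x}}=\m{M}\m{x}$ approaches $\mc{C}_S$ if and only if (H) and (C) hold. In that case, $\m{S}_i\m{x}_i(t)-\m{P}e^{\m{A}t}\m{Z}\m{x}(0)\to\m{0}$ exponentially for every $i$.
\end{theorem}
\begin{IEEEproof}
Use \eqref{eq:split} with $\ze=\m{x}$, so that consensus means $\de\to\m{0}$. The solutions with $\m{r}=\m{0}$ show that (H) is necessary. Given (H), Lemma~\ref{lem:ode} on $\mc{K}$ shows that $\de\to\m{0}$ if and only if $\De e^{\m{A}t}\m{r}(0)\to\m{0}$, and that the convergence is then exponential. Finally, $\m{r}(0)$ is arbitrary.
\end{IEEEproof}

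\begin{remark}
The gain bound of \cite[Thm.~5.1]{T23} also implies (H), by the calculation given there. In an orthonormal basis of $\mc{K}$, let $\Om'$ and $\m{M}'$ represent $\Om$ and $\m{M}$, and let $\m{Q}=\m{Q}^\top\succ0$ solve $\m{Q}\Om'+(\Om')^\top\m{Q}=\m{I}$. Then $\m{Q}\m{M}'+(\m{M}')^\top\m{Q}\preceq(2\|\m{A}\|\lambda_{\max}(\m{Q})-c)\m{I}$, which is negative definite for $c>2\|\m{A}\|\lambda_{\max}(\m{Q})$.
\end{remark}

\subsection{Homogeneous general linear agents}
Let $(\m{A}_i,\m{B}_i,\m{C}_i)=(\m{A},\m{B},\m{C})$ for all $i$. With $\ze=\xh-\et$, the algorithm of \cite{T23} reads
\begin{equation}\label{eq:homo}
\begin{aligned}
\dot{\xh}_i&=\m{A}\xh_i+\m{B}\m{u}_i+\m{H}(\m{C}\xh_i-\m{y}_i),\\
\dot{\et}_i&=\m{A}\et_i+\m{B}\m{u}_i+\m{H}(\m{C}\xh_i-\m{y}_i)+c(\Om\ze)_i,\\
\m{u}_i&=\m{K}\et_i.
\end{aligned}
\end{equation}
Let $\xt=\xh-\m{x}$ and $\bar{\ze}(t)=\m{P}e^{\m{A}t}\m{Z}\ze(0)$. Note that $\dot{\bar{\ze}}=\m{P}\m{A}\m{P}^{-1}\bar{\ze}$.

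\begin{theorem}[Main theorem]\label{thm:main}
Assume, as in \cite[Thm.~5.4]{T23}, that $\m{A}+\m{H}\m{C}$ and $\m{A}+\m{B}\m{K}$ are Hurwitz and that (H) holds. Consider the following statements about \eqref{eq:agent}, \eqref{eq:homo}.
\begin{enumerate}
\item[(i)] Condition (C) holds.
\item[(ii)] Along every solution, $\xt$, $\et$, and all $\m{S}_i\m{x}_i-\bar{\ze}$ tend to zero exponentially.
\item[(iii)] Along every solution, $\m{x}\to\mc{C}_S$.
\end{enumerate}
Then (i)$\Leftrightarrow$(ii)$\Rightarrow$(iii). All three are equivalent if $\m{A}$ and $\m{N}_c=\m{I}_n\otimes(\m{A}+\m{B}\m{K})-c\Om$ share no eigenvalue with nonnegative real part. With the other data fixed, this proviso excludes at most finitely many $c$.
\end{theorem}

\begin{IEEEproof}
\emph{(i)$\Leftrightarrow$(ii)$\Rightarrow$(iii).} Subtracting the two differential equations in \eqref{eq:homo} gives $\dot{\ze}=\m{M}\ze$. Take $\m{r}$ and $\de$ from Lemma~\ref{lem:split}, so that $\bar{\ze}=\m{P}\m{r}$ and $\Om\ze=\Om\de$. Then
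\begin{equation}\label{eq:tri}
\frac{d}{dt}\begin{bmatrix}\xt\\ \de\\ \et\end{bmatrix}
=\begin{bmatrix}
\m{I}_n\otimes(\m{A}+\m{H}\m{C})&\m{0}&\m{0}\\
\m{0}&\m{M}&\m{0}\\
\m{I}_n\otimes\m{H}\m{C}&c\Om&\m{I}_n\otimes(\m{A}+\m{B}\m{K})
\end{bmatrix}
\begin{bmatrix}\xt\\ \de\\ \et\end{bmatrix}
+\begin{bmatrix}\m{0}\\ \De e^{\m{A}t}\m{r}(0)\\ \m{0}\end{bmatrix}.
\end{equation}
On $\R^{dn}\times\mc{K}\times\R^{dn}$ the matrix is block triangular with Hurwitz diagonal blocks, and $\m{r}(0)$ is arbitrary. By Lemma~\ref{lem:ode}, (C) holds if and only if $(\xt,\de,\et)\to\m{0}$ exponentially along every solution. This is statement (ii), because
\begin{equation}\label{eq:x}
\m{x}-\m{T}\m{r}=\de+\et-\xt .
\end{equation}
Clearly (ii) implies (iii). This completes the proof of convergence.

\emph{(iii)$\Rightarrow$(ii) under the proviso.} Multiplying the last row of \eqref{eq:tri} by $\m{Z}$ gives
\begin{equation}\label{eq:Zeta}
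\tfrac{d}{dt}\m{Z}\et=(\m{A}+\m{B}\m{K})\m{Z}\et+\m{H}\m{C}\m{Z}\xt .
\end{equation}
Since $\xt\to\m{0}$, we get $\m{Z}\et\to\m{0}$, and \eqref{eq:x} gives $\m{Z}\m{x}-\m{r}\to\m{0}$. Statement (iii) says that $\m{x}-\m{T}\m{Z}\m{x}\to\m{0}$. Therefore
\begin{equation}\label{eq:limit}
\m{x}-\m{T}\m{r}\to\m{0},\qquad\text{and so}\qquad \de+\et\to\m{0}.
\end{equation}
Now write the last row of \eqref{eq:tri} as
\[
\dot{\et}=\m{N}_c\et+c\Om(\de+\et)+(\m{I}_n\otimes\m{H}\m{C})\xt .
\]
By (F1) and (F2), a mode of $\et$ with nonnegative real part is an eigenvalue of $\m{N}_c$. By (F2) applied to \eqref{eq:tri}, it is also an eigenvalue of $\m{A}$. Hence there is no such mode, and (ii) follows from (F1) and \eqref{eq:limit}.

Finally, let $\lambda$ be an eigenvalue of $\m{A}$ with $\mathrm{Re}\,\lambda\ge0$. The polynomial $c\mapsto\det(\lambda\m{I}-\m{N}_c)$ is nonzero at $c=0$, so it has finitely many roots.
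\end{IEEEproof}

\subsection{Heterogeneous general linear agents}
For the agents \eqref{eq:agent}, fix a reference matrix $\m{A}$. With $\ze=\xh-\et$ and $\m{e}=\m{z}-\ze$, the algorithm of \cite{T23} can be written as
\begin{equation}\label{eq:het}
\begin{aligned}
\dot{\xh}_i&=\m{A}_i\xh_i+\m{B}_i\m{u}_i+\m{H}_i(\m{C}_i\xh_i-\m{y}_i),\\
\dot{\et}_i&=\m{A}_i\et_i+\m{B}_i\m{u}_i+\m{H}_i(\m{C}_i\xh_i-\m{y}_i)-\hat{\m{u}}_i,\\
\hat{\m{u}}_i&=-c(\Om\ze)_i+(\beta_1+\beta_2\|\ze_i\|_1)\,\mathrm{sgn}(\m{e}_i),\\
\dot{\m{z}}&=\m{M}\ze,\qquad \m{u}_i=\m{K}_i\et_i .
\end{aligned}
\end{equation}
The signum acts componentwise. Solutions are understood in the sense of Filippov \cite{Fil}: they are absolutely continuous, and $\mathrm{sgn}(0)$ may take any value in $[-1,1]$. They exist for all $t\ge0$ because the right-hand side is measurable and grows at most linearly.

\begin{theorem}\label{thm:het}
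Assume that all $\m{A}_i+\m{H}_i\m{C}_i$ and $\m{A}_i+\m{B}_i\m{K}_i$ are Hurwitz, that (H) holds, that $\beta_1>0$, and that every entry of every $\m{A}_i-\m{A}$ has modulus at most $\beta_2$. Then the following are equivalent.
\begin{enumerate}
\item[(i)] Condition (C) holds, and $(\m{A}_i-\m{A})\m{T}_ie^{\m{A}t}\to\m{0}$ for all $i$.
\item[(ii)] Along every solution of \eqref{eq:agent}, \eqref{eq:het}, both $\m{x}\to\mc{C}_S$ and $\et\to\m{0}$.
\end{enumerate}
When they hold, all $\m{S}_i\m{x}_i$ converge exponentially to a common solution of $\dot{\bar{\ze}}=\m{P}\m{A}\m{P}^{-1}\bar{\ze}$.
\end{theorem}

\begin{IEEEproof}
From $\dot{\ze}_i=\m{A}_i\ze_i+\hat{\m{u}}_i$ we obtain
\[
\dot{\m{e}}_i=(\m{A}-\m{A}_i)\ze_i-(\beta_1+\beta_2\|\ze_i\|_1)\,\mathrm{sgn}(\m{e}_i).
\]
Each component of the first term has modulus at most $\beta_2\|\ze_i\|_1$. Thus $\frac{d}{dt}|e_{ik}|\le-\beta_1$ almost everywhere on the set where $e_{ik}\ne0$. It follows that
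\begin{equation}\label{eq:slide}
\m{e}=\m{0}\quad\text{and}\quad\dot{\ze}=\m{M}\ze\qquad\text{for }t\ge t_*:=\|\m{e}(0)\|_\infty/\beta_1 .
\end{equation}
For $t\ge t_*$, Lemma~\ref{lem:split} and $\dot{\et}=\dot{\xh}-\m{M}\ze$ give
\begin{align*}
\dot{\xt}_i&=(\m{A}_i+\m{H}_i\m{C}_i)\xt_i,\qquad\qquad \dot{\de}=\m{M}\de+\De\m{r},\\
\dot{\et}_i&=(\m{A}_i+\m{B}_i\m{K}_i)\et_i+\m{H}_i\m{C}_i\xt_i+c(\Om\de)_i+(\m{A}_i-\m{A})\de_i+(\m{A}_i-\m{A})\m{T}_i\m{r}.
\end{align*}
This is again a triangular Hurwitz system, now forced by $\De\m{r}$ and $(\m{A}_i-\m{A})\m{T}_i\m{r}$. Every solution of $\dot{\m{r}}=\m{A}\m{r}$ occurs, since we may take $\m{z}(0)=\ze(0)$ with $\ze(0)$ arbitrary. By Lemma~\ref{lem:ode}, (i) holds if and only if $(\xt,\de,\et)\to\m{0}$ along every solution, and the convergence is then exponential. Since $\xt\to\m{0}$ in any case, \eqref{eq:x} shows that this is equivalent to (ii). The last assertion follows with $\bar{\ze}=\m{P}\m{r}$ for $t\ge t_*$.
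\end{IEEEproof}

\begin{remark}
The hypotheses of \cite[Thm.~5.5]{T23} imply those above, and statement (ii) is asserted in its proof. That proof takes $\hat{\m{u}}_i\to\m{0}$, whereas $\hat{\m{u}}_i=(\m{A}-\m{A}_i)\ze_i-c(\Om\ze)_i$ after $t_*$. If $\m{A}$ has no eigenvalue with negative real part, (i) forces $\m{A}_i=\m{A}$ for every $i$. The fully actuated algorithm of \cite[Thm.~5.3]{T23} is the $(\ze,\m{z})$-subsystem of \eqref{eq:het}, with $\m{x}$ in place of $\ze$. For $\beta_1,\beta_2$ as above, \eqref{eq:slide} and Theorem~\ref{thm:simple} show that it achieves MSC from all initial states if and only if (H) and (C) hold.
\end{remark}

\section{Counterexamples}
\label{sec:ex}
Both examples have $n=d=2$ and a single edge of unit weight.

\subsection{Homogeneous agents}
\begin{example}\label{ex:homo}
Take the oscillator simulated in \cite{T23}, with diagonal scalings:
\[
\m{A}=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
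\m{B}=\begin{bmatrix}0\\1\end{bmatrix},\quad
\m{C}=\begin{bmatrix}1&0\end{bmatrix},\quad
\m{S}_1=\m{I}_2,\quad \m{S}_2=\mathrm{diag}(1,2).
\]
Let $c>0$ be arbitrary, and let $\m{K}$ and $\m{H}$ be any stabilizing gains. Since $\mu(\m{A})=0$, Lemma~\ref{lem:energy} gives (H). All hypotheses of \cite[Thm.~5.4]{T23} are therefore met.

Start \eqref{eq:homo} with $\xh(0)=\m{x}(0)$, $\et(0)=\m{0}$, and $\m{x}_1(0)+\m{x}_2(0)=[0,1]^\top$. Then $\xt\equiv\m{0}$, and $\m{Z}\et\equiv\m{0}$ by \eqref{eq:Zeta}. Hence $\m{x}_1+\m{x}_2=\m{r}$, and in particular
\[
x_{12}(t)+x_{22}(t)=\cos t .
\]
Suppose that $\m{x}\to\mc{C}_S$, that is, $x_{11}-x_{21}\to0$ and $x_{12}-2x_{22}\to0$. The derivative of the first difference is $x_{12}-x_{22}$, which tends to zero by (F1). Then $x_{12}\to0$ and $x_{22}\to0$, a contradiction.

Thus \cite[Thm.~5.4]{T23} fails for these agents for every $c>0$ and all stabilizing $\m{K},\m{H}$. Moreover, $\m{S}_2\m{A}\m{S}_2^{-1}\ne\m{A}$, so (C) fails by Remark~\ref{rem:C}. By Theorem~\ref{thm:simple}, the same $\m{A}$ and $\m{S}_i$ also contradict \cite[Thm.~5.1]{T23}.
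\end{example}

\subsection{Heterogeneous agents}
\begin{example}\label{ex:het}
Let $\m{S}_i=\m{B}_i=\m{C}_i=\m{I}_2$, $\m{K}_i=\m{H}_i=-2\m{I}_2$, $\m{A}=\m{A}_1=\m{0}$, and $\m{A}_2=\m{I}_2$. Take $c>0$, $\beta_1>0$, and $\beta_2\ge1$. The hypotheses of \cite[Thm.~5.5]{T23} hold, and so does (C). For any $\m{v}\neq\m{0}$, set
\[
\m{x}_1=\xh_1=\m{v},\qquad \m{x}_2=\xh_2=2\m{v},\qquad \et_1=\m{0},\qquad \et_2=\m{v},\qquad \m{z}_1=\m{z}_2=\m{v}.
\]
Then $\ze_1=\ze_2=\m{v}$ and $\m{e}=\m{0}$. The values $\hat{\m{u}}_1=\m{0}$ and $\hat{\m{u}}_2=-\m{v}$ are allowed, because $\|\m{v}\|_\infty\le\beta_1+\beta_2\|\m{v}\|_1$. With these values, every derivative in \eqref{eq:agent}, \eqref{eq:het} vanishes. We have found a constant solution with $\m{x}\notin\mc{C}_S$. Hence \cite[Thm.~5.5]{T23} fails even for identity scalings.
\end{example}

\section{Conclusions}
\label{sec:con}
Over a connected undirected graph, the convergence of the MSC algorithms considered here can be read off from \eqref{eq:split}. For single integrators the forcing term is absent, and one energy estimate proves the original theorem. For identical linear agents, under the original stability hypotheses, consensus follows when the forcing term decays. This condition is also necessary outside a finite set of gains. Agents that fail the criterion of the Appendix require different gains or a different controller, and the internal-model design of \cite{WSA} is a natural candidate.

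\appendices
\section{An exact criterion for consensus}
Theorems~\ref{thm:main} and~\ref{thm:het} leave open the possibility that $\m{x}\to\mc{C}_S$ while $\et\not\to\m{0}$. The following criterion covers these cases as well.

Let the columns of $\m{J}$ be a basis of the real spectral subspace of $\m{A}$ for the eigenvalues with nonnegative real part, and write $\m{A}\m{J}=\m{J}\m{A}_+$. Under the assumptions of Theorem~\ref{thm:main} or Theorem~\ref{thm:het}, $\m{A}_+$ shares no eigenvalue with $\m{M}|_{\mc{K}}$ or with $\m{A}_i+\m{B}_i\m{K}_i$, where $\m{K}_i=\m{K}$ in the homogeneous case. Hence the Sylvester equations
\begin{equation}\label{eq:syl}
\m{Y}\m{A}_+=\m{M}\m{Y}+\De\m{J},\qquad
\m{X}_i\m{A}_+=(\m{A}_i+\m{B}_i\m{K}_i)\m{X}_i-\m{B}_i\m{K}_i(\m{T}_i\m{J}+\m{Y}_i)
\end{equation}
have unique solutions $\m{Y}=\mathrm{col}(\m{Y}_i)$, with columns in $\mc{K}$, and $\m{X}_1,\dots,\m{X}_n$. If $\m{A}$ is Hurwitz, these matrices are empty and the criterion below holds vacuously.

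\begin{theorem}
Under the assumptions of Theorem~\ref{thm:main} for \eqref{eq:homo}, or of Theorem~\ref{thm:het} for \eqref{eq:het}, every solution satisfies $\m{x}\to\mc{C}_S$ if and only if $\m{S}_1\m{X}_1=\dots=\m{S}_n\m{X}_n$. For \eqref{eq:homo}, all $\m{S}_i\m{x}_i-\bar{\ze}$ then tend to zero exponentially.
\end{theorem}

\begin{IEEEproof}
In both cases $\dot{\ze}=\m{M}\ze$ after a finite time. From then on, write $o(1)$ for a decaying exponential polynomial. We have $\m{r}=\m{J}\bm{\rho}+o(1)$ with $\dot{\bm{\rho}}=\m{A}_+\bm{\rho}$, and every such $\bm{\rho}$ occurs. By \eqref{eq:split} and \eqref{eq:syl},
\[
\tfrac{d}{dt}(\de-\m{Y}\bm{\rho})=\m{M}(\de-\m{Y}\bm{\rho})+o(1).
\]
Lemma~\ref{lem:ode} on $\mc{K}$ gives $\ze_i=(\m{T}_i\m{J}+\m{Y}_i)\bm{\rho}+o(1)$. Since $\m{u}_i=\m{K}_i(\m{x}_i+\xt_i-\ze_i)$ and $\xt=o(1)$, \eqref{eq:syl} also gives
\[
\tfrac{d}{dt}(\m{x}_i-\m{X}_i\bm{\rho})=(\m{A}_i+\m{B}_i\m{K}_i)(\m{x}_i-\m{X}_i\bm{\rho})+o(1).
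\]
Thus $\m{S}_i\m{x}_i-\m{S}_j\m{x}_j=(\m{S}_i\m{X}_i-\m{S}_j\m{X}_j)\bm{\rho}+o(1)$. The first term on the right has no mode with negative real part, so it tends to zero only if it vanishes identically. As $\bm{\rho}$ is arbitrary, the criterion follows. The last assertion follows from (F1) and \eqref{eq:limit}, whose derivation did not use the proviso on $\m{N}_c$.
\end{IEEEproof}

\end{document}
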